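# Representative agents of rank-linear risk-sharing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the concave, monotone, law invariant utilities with the Fatou property on nonnegative bounded risks, we determine those which are pointwise limits of sup-convolutions of concave rank-linear utilities. They are the utilities for which the largest payoff of the demand is a completely alternating function of the state price density, prices being ordered by second order stochastic dominance. Rank-dependent agents already generate all of them. When the marginal utility of sure wealth vanishes at infinity, such a utility is described by a unique measure on distortion functions, whose support gives the least number of rank-linear agents needed to produce it. Under the same condition, $N$ concave rank-dependent agents with distinct distortions are determined by the values of their sup-convolution on risks with at most $\lfloor\log_2N\rfloor+2$ outcomes. This number is optimal for every $N$.

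**Keywords:** risk-sharing, sup-convolution, representative agent, rank-dependent utility, complete alternation, identification.

## 1 Introduction

Since Borch [2] and Wilson [18], it has been known that expected utility maximizers who share risk efficiently behave like a single expected utility maximizer. Choquet integrals are stable in the same way (Jouini, Schachermayer and Touzi [13]), and so are rank-dependent utilities with a common distortion (Xia and Zhou [19]). For heterogeneous distortions and nonlinear utilities of wealth, optimal allocations have been studied by Carlier and Dana [3], Carlier and Lachapelle [5] and Jin, Xia and Zhou [12].

Carlier and Lachapelle work with two classes of utilities. They prove that a large class of concave law invariant utilities is stable by sup-convolution, and they compute optimal allocations in the smaller class of *rank-linear* utilities. This suggests a question which does not seem to have been asked: which part of the large class does the small one generate, and can the agents be recovered from their sup-convolution? By analogy with the Sonnenschein–Mantel–Debreu theorem [8], one might expect that many agents generate everything and that nothing can be recovered.

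We show that both expectations are wrong. The closure of the set of rank-linear sup-convolutions is characterized by linear inequalities on one scalar quantity, the largest payoff of the demand (Theorem 3.2). Inequalities of arbitrarily high order are needed. When marginal utility vanishes at infinity, we also characterize the sup-convolutions of a given number of rank-linear agents (Theorem 4.3). Under the same condition, we prove that concave rank-dependent agents with distinct distortions can all be recovered, and we find the exact number of outcomes this requires in the worst case (Theorem 4.4).

The closest question we know of is that of Sandomirskiy and Ushchev [15]. They study the preferences generated by populations of homothetic consumers, relate linear consumers to random utility models, and discuss identification. Alternating inequalities go back to Choquet [6] and play a similar part in the Williams–Daly–Zachary theorem of discrete choice (see [14]). What brings them into the present problem is that a rank-linear agent behaves like a continuum of buyers, each of whom wants at most one unit layer of risk. This also turns the risk-sharing problem into a transport problem. For finitely many distortion risk measures with capacity limits on a finite grid, such a formulation was obtained by Bernard, Blier-Wong and Lauzier [1].

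Section 2 introduces the dual objects and the transport formula. The characterization is proved in section 3. Section 4 deals with uniqueness, the number of agents and their identification, and ends with examples.

## 2 Reformulation of the aggregation problem

We work on a nonatomic probability space $(\Omega,\mathcal F,\mathbb P)$. A *risk* is an element $X$ of $L^\infty_+$. Its quantile function is $F_X^{-1}$, and $S_X(x):=\mathbb P(X>x)$. Every random variable can be written as $F_X^{-1}(U)$ with $U$ uniform on $(0,1)$. The Lebesgue measure of $A\subset\mathbb R$ is denoted by $|A|$.

Let $\mathcal U$ be the class of concave, monotone, law invariant functions $V:L^\infty_+\to\mathbb R$ with $V(0)=0$ that have the Fatou property: $V(X)\ge\limsup_k V(X_k)$ if $(X_k)$ is bounded and converges a.s. to $X$. Up to additive constants, the class $\mathcal C$ of [5] consists of the strictly concave members of $\mathcal U$. The *representative agent* of $V_1,\dots,V_N$ has utility

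$$\Big(\mathop{\square}_{i=1}^N V_i\Big)(X):=\sup\Big\{\sum_{i=1}^NV_i(X_i):\ X_i\in L^\infty_+,\ \sum_{i=1}^NX_i=X\Big\}.$$

### 2.1 Preliminaries

We use three facts about $\mathcal U$.

- Each $V\in\mathcal U$ satisfies $V(\mathbb E(X\mid\mathcal B))\ge V(X)$ for every $\sigma$-field $\mathcal B\subset\mathcal F$. See Dana [7], or [5, Lemma 2.4], whose proof does not use strict concavity.
- If $X_k\ge X$ and $X_k\to X$ uniformly, then $V(X_k)\to V(X)$, by monotonicity and the Fatou property. We call this *continuity from above*.
- The class $\mathcal U$ is stable by sup-convolution. For $\mathcal C$ this is [5, Proposition 2.7]. In general, add $\varepsilon\,\mathbb E(1-e^{-X})$ to each utility and note that $\mathcal U$ is closed under uniform limits.

Let $\mathcal G$ be the set of convex nondecreasing functions $g:[0,1]\to\mathbb R_+$ with $g(0)=0$, endowed with pointwise convergence. We call them *distortions*. They need not satisfy $g(1)=1$, and they may jump at $1$.

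Distortions with $g(1)\le M$ are equi-Lipschitz on $[0,b]$ for each $b<1$. Hence convergence in $\mathcal G$ amounts to convergence at rational points, and it is uniform on $[0,b]\cup\{1\}$. The space $\mathcal G$ is separable, metrizable and locally compact, and the sets $\{g(1)\le M\}$ are compact. The evaluations generate its Borel $\sigma$-field, and $(g,s)\mapsto g(s)$ is Borel. By a *measure* on $\mathcal G$ we mean a countable sum of finite Borel measures. Mass at $g=0$ will never matter.

A *price* is a nonnegative random variable $\xi$ with finitely many values. Its *curve* is

$$P_\xi(s):=\int_0^sF_\xi^{-1}(t)\,dt=\min\{\mathbb E(\xi 1_A):\ \mathbb P(A)=s\}.$$

The set $\mathcal P$ of curves consists of the continuous piecewise affine elements of $\mathcal G$, and its pointwise order is second order stochastic dominance. The constant price $a$ has curve $\iota_a(s):=as$. Writing $X=\int_0^\infty1_{\{X>x\}}dx$ gives

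$$\mathbb E(\xi X)\ge\int_0^\infty P_\xi(S_X(x))\,dx,\tag{2.1}$$

with equality if $\xi=F_\xi^{-1}(U)$ and $X$ is a nonincreasing function of $U$.

We need three ways of producing curves.

- For $P,Q\in\mathcal P$, let $P\wedge Q$ be the greatest convex minorant of $\min(P,Q)$. This is the infimum for second order stochastic dominance.
- Given $0<s_1<\dots<s_n=1$ and $p\in\mathbb R^n_+$, let $P[p]$ be the lower convex envelope of the points $(0,0)$ and $(s_j,p_j)$.
- For $P=P_\xi$ and $c>0$, let $P^c$ be the curve of $\xi^c:=\max(\xi,\kappa)$, where $\kappa$ solves $\mathbb E(\kappa-\xi)_+=c$. Set $\xi^0:=\xi$ and $P^0:=P$.

Finally, define

$$h_P(g):=\max_{s\in[0,1]}\big(g(s)-P(s)\big),\qquad O_P:=\{g\in\mathcal G: g\not\le P\}=\{h_P>0\}.$$

Since $g$ is convex, the maximum is attained at a *node* of $P$, that is, at $0$, $1$ or a kink. Thus $h_P$ is continuous and $O_P$ is open. For instance, $h_{\iota_a}(g)=(g(1)-a)_+$.

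**Lemma 2.1.** *One has*

$$h_{P\wedge Q}=\max(h_P,h_Q),\qquad h_{P[p]}(g)=\max_j\,(g(s_j)-p_j)_+,\qquad h_{P^c}=(h_P-c)_+.$$

*Proof.* Let $g\in\mathcal G$. Clearly $g\le P\wedge Q$ if and only if $g\le P$ and $g\le Q$, and $g\le P[p]$ if and only if $g(s_j)\le p_j$ for all $j$.

For $c>0$, put $s_0=\mathbb P(\xi\le\kappa)$. Then $P^c\le P+c$, with equality on $[s_0,1]$, and $P^c$ is linear on $[0,s_0]$. By convexity, $g\le P^c$ if and only if $g\le P+c$.

Now apply these three equivalences to $(g-a)_+\in\mathcal G$ for $a\ge0$, noting that $h_P(g)\le a$ if and only if $(g-a)_+\le P$. □

### 2.2 Conjugates and peak demand

**Definition 2.2.** Let $V\in\mathcal U$ and let $\xi$ be a price with curve $P$. Set

$$V^*(P):=\sup_{X\in L^\infty_+}\{V(X)-\mathbb E(\xi X)\}.$$

A maximizer is called a *demand*. The *peak demand* is

$$D_V(P):=\inf\{\|X\|_\infty:\ X\text{ is a demand}\},\qquad\inf\emptyset=+\infty.$$

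For strictly concave $V$, this is the largest payoff of the unique demand, when that demand exists.

To see that these quantities depend only on $P$, write $\xi=F_\xi^{-1}(U)$ and set $\tilde X:=\mathbb E(F_X^{-1}(1-U)\mid\xi)$. Then $\tilde X$ is a nonincreasing function of $\xi$, and

$$V(\tilde X)\ge V(X),\qquad \mathbb E(\xi\tilde X)\le\mathbb E(\xi X),\qquad\|\tilde X\|_\infty\le\|X\|_\infty.\tag{2.2}$$

It is therefore enough to consider functions of $\xi$. By the Fatou property and compactness in finite dimension, the maximum

$$\phi_P(r):=\max\{V(X)-\mathbb E(\xi X):\ 0\le X\le r\}$$

is attained. The function $\phi_P$ is concave and nondecreasing, and $0\le\phi_P(r)\le V(r)\to0$ as $r\downarrow0$. We write $\phi'_P$ for its right derivative.

**Lemma 2.3.** *Let $V\in\mathcal U$, $P\in\mathcal P$ and $c\ge0$. Then*

$$D_V(P^c)=|\{r>0:\phi_P'(r)>c\}|,\qquad V^*(P^c)=\int_c^\infty D_V(P^t)\,dt.\tag{2.3}$$

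*In particular, $c\mapsto D_V(P^c)\in[0,\infty]$ is nonincreasing, is right-continuous and tends to $0$ at infinity. Moreover, for a measure $\nu$ on $\mathcal G$, the conditions*

$$V^*(P)=\int h_P\,d\nu\quad\text{for all }P\in\mathcal P,\tag{2.4}$$

$$D_V(P)=\nu(O_P)\quad\text{for all }P\in\mathcal P\tag{2.5}$$

*are equivalent.*

*Proof.* Let $P=P_\xi$ and put

$$A(X)=V(X)-\mathbb E(\xi^cX),\qquad B(X)=V(X)-\mathbb E(\xi X)-c\|X\|_\infty.$$

Since $\xi^c-\xi$ is nonnegative with mean $c$, we have $A\ge B$. Equality holds at every nonincreasing function of $\xi^c$, because such a function equals its maximum on $\{\xi^c>\xi\}$. Applying (2.2) to $\xi^c$ gives $B(\tilde X)=A(\tilde X)\ge A(X)$, with $\|\tilde X\|_\infty\le\|X\|_\infty$. Hence $A$ and $B$ have the same supremum and the same least norm of a maximizer.

For $B$, these two numbers are the supremum and the least maximizer of $r\mapsto\phi_P(r)-cr$. They are thus $\int_0^\infty(\phi'_P-c)_+\,dr$ and $|\{\phi_P'>c\}|$, the latter being infinite when there is no maximizer. This proves (2.3).

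By Lemma 2.1, $O_{P^t}=\{h_P>t\}$, so (2.5) and (2.3) give (2.4). Conversely, (2.4) implies

$$\int_c^\infty D_V(P^t)\,dt=V^*(P^c)=\int_c^\infty\nu(h_P>t)\,dt\qquad(c\ge0).$$

Both integrands are nonincreasing and right-continuous. The integrals are finite for $c\ge V(1)$, since $V(r)\le V(1)(1+r)$. If they are finite for $c=0$, the integrands coincide. Otherwise both integrands are infinite at $t=0$. In either case (2.5) holds. □

When (2.4) holds, we say that $\nu$ *represents* $V$. Since $(V\square W)^*=V^*+W^*$, representing measures add under sup-convolution.

**Lemma 2.4.** *(a) If $V\in\mathcal U$ and the risk $X$ has finitely many values, then*

$$V(X)=\inf_{P\in\mathcal P}\Big\{V^*(P)+\int_0^\infty P(S_X(x))\,dx\Big\}.\tag{2.6}$$

*Consequently $V^*$ determines $V$.*

*(b) Let $H:\mathcal P\to[0,\infty]$ be nonincreasing with $\inf H=0$. Assume that, for every finite $\sigma$-field $\mathcal B$, the map $\xi\mapsto H(P_\xi)$ is convex and lower semicontinuous on $\mathcal B$-measurable prices. Then $H=V^*$ for some $V\in\mathcal U$.*

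*Proof.* (a) On the finite dimensional orthant of $\sigma(X)$-measurable risks, $V$ is concave, nonnegative and upper semicontinuous. The conjugate of this restriction is $+\infty$ at any $\xi$ with a negative coordinate. At the other $\xi$ it equals $V^*(P_\xi)$, by (2.2). The Fenchel–Moreau theorem and (2.1) give "$\ge$" in (2.6), and the equality case of (2.1) gives "$\le$". Continuity from above then determines $V$ on all risks.

(b) Set

$$V(X):=\inf_\xi\{H(P_\xi)+\mathbb E(\xi X)\}=\inf_{P}\Big\{H(P)+\int_0^\infty P(S_X(x))\,dx\Big\}.$$

The second expression is law invariant, and the first has all the other properties defining $\mathcal U$.

Let $\mathcal B$ be a finite $\sigma$-field. Since $P_{\mathbb E(\xi\mid\mathcal B)}\ge P_\xi$, the first infimum can be restricted to $\mathcal B$-measurable $\xi$ when $X$ is $\mathcal B$-measurable. This restricted infimum would be $-\infty$ if $X$ had a negative coordinate, because $H$ is nonincreasing and finite at large constant prices. The Fenchel–Moreau theorem thus shows that, for $\mathcal B$-measurable $\xi$, the number $H(P_\xi)$ is the supremum of $V(X)-\mathbb E(\xi X)$ over $\mathcal B$-measurable risks. By (2.2), this is $V^*(P_\xi)$. □

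### 2.3 The one-agent case

Write $g\sqsubseteq\bar g$ if $\bar g-g$ is nondecreasing. This is a closed partial order on $\mathcal G$.

**Definition 2.5.** A (concave) *rank-linear utility* (RLU) is a function

$$V(X)=\int_0^\infty g_x(S_X(x))\,dx,\tag{2.7}$$

where $g_x\in\mathcal G$ for $x>0$, $g_y\sqsubseteq g_x$ for $x<y$, and $\int_0^1g_x(1)\,dx<\infty$.

It is a *rank-dependent utility* (RDU), denoted by $R_{u,f}$, if $g_x=u'(x)f$. Here $f\in\mathcal G$ satisfies $f(1)=1$, and $u$ is continuous, concave and nondecreasing on $\mathbb R_+$ with $u(0)=0$.

For the origins of this model, see Green and Jullien [11] and Segal [16]. The utilities of [5] are $\int_0^1L(t,F_X^{-1}(t))\,dt$ with $\partial_xL\ge0$, $\partial_{xx}L\le0$ and $\partial_{tx}L\le0$. Up to a constant, they are of the form (2.7) with

$$g_x(s)=\int_{1-s}^1\partial_xL(t,x)\,dt.$$

Definition 2.5 drops smoothness. Through jumps at $s=1$, it also allows an additional concave function of $\operatorname{ess\,inf}X$.

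The demand of such agents is studied in [4]. We compute the conjugate layer by layer, using the standard monotone selection argument of Topkis [17].

**Proposition 2.6.** *The utility (2.7) belongs to $\mathcal U$. It is represented by the image of Lebesgue measure under $x\mapsto g_x$.*

*Proof.* Monotonicity and law invariance are clear. If $X_k\to X$ a.s., then $S_{X_k}\to S_X$ a.e. Each $g_x$ is upper semicontinuous, so Fatou's lemma gives the Fatou property.

Bernstein polynomials preserve $\mathcal G$, the order $\sqsubseteq$ and the value at $1$, and they converge pointwise. To prove concavity we may therefore assume that the $g_x$ are polynomials. Then $\ell(t,x)=g_x'(1-t)$ is nonincreasing in each variable, and

$$V(X)=\int_0^1\int_0^{F_X^{-1}(t)}\ell(t,x)\,dx\,dt.$$

If $X=F_X^{-1}(U)$ is bounded away from $0$, then $w(t)=\ell(t,F_X^{-1}(t))$ is bounded and nonincreasing. By the Hardy–Littlewood inequality,

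$$V(Y)-V(X)\le\int_0^1w\,(F_Y^{-1}-F_X^{-1})\,dt\le\mathbb E\big(w(U)(Y-X)\big).$$

So $V$ is concave on risks bounded away from $0$, and everywhere by continuity from above.

Now let $P$ be the curve of $\xi=F_\xi^{-1}(U)$. By (2.1), $V^*(P)\le\int_0^\infty h_P(g_x)\,dx$. Let $s(x)$ be the largest node of $P$ at which $g_x-P$ is maximal. If $x<y$ and $s(x)<s(y)$, then

$$g_x(s(y))-g_x(s(x))\ge g_y(s(y))-g_y(s(x))\ge P(s(y))-P(s(x)),$$

which contradicts the choice of $s(x)$. Hence $s$ is nonincreasing.

The risk $X_r=\int_0^r1_{\{U<s(x)\}}dx$ is a nonincreasing function of $U$, and $S_{X_r}=s\,1_{(0,r)}$ a.e. Therefore $V(X_r)-\mathbb E(\xi X_r)=\int_0^rh_P(g_x)\,dx$, and we let $r\to\infty$. □

### 2.4 Reformulation as a transport problem

Given a measure $\nu$ on $\mathcal G$, let $\Pi(\nu)$ be the set of measures on $\mathbb R_+\times\mathcal G$ whose first marginal is at most Lebesgue measure and whose second marginal is at most $\nu$. Set

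$$T_\nu(X):=\sup_{\pi\in\Pi(\nu)}\int g(S_X(x))\,d\pi(x,g).$$

A plan $\pi$ assigns the layers $1_{\{X>x\}}$ to buyers distributed according to $\nu$. Buyer $g$ values a layer which pays with probability $s$ at $g(s)$. For finitely supported $\nu$ and finitely valued $X$, this is the counterpart for utilities of the transportation problem of [1].

**Proposition 2.7.** *If $\nu$ represents $V\in\mathcal U$, then $V=T_\nu$.*

*Proof.* Integrating $g(s)\le h_P(g)+P(s)$ and using (2.6), we get $T_\nu\le V$ on finitely valued risks.

Let $X>0$ be finitely valued. On $\mathbb R_+$, the function $S_X$ takes its nonzero values $s_1<\dots<s_n=1$ on intervals of lengths $m_1,\dots,m_n>0$. For $m'\in\mathbb R_+^n$ put

$$\tau(m')=\sup\Big\{\sum_j\int g(s_j)\,d\pi_j(g):\ \pi_j\ge0,\ \sum_j\pi_j\le\nu,\ \pi_j(\mathcal G)\le m'_j\Big\}.$$

This is the value of $T_\nu$ at a finitely valued risk, hence finite, and $\tau(m)=T_\nu(X)$. The function $\tau$ is concave and nondecreasing, so it has a supergradient $p\in\mathbb R^n_+$ at the interior point $m$.

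Take a finite measure $\nu'\le\nu$. Let $\pi_j$ be its restriction to the set where $j$ is the first index at which $g(s_j)-p_j$ is maximal and positive, and let $m_j'=\pi_j(\mathcal G)$. By Lemma 2.1,

$$\tau(m)-p\cdot m\ge\tau(m')-p\cdot m'\ge\int h_{P[p]}\,d\nu'.$$

Let $\nu'$ increase to $\nu$. Since $P[p](s_j)\le p_j$, we obtain

$$T_\nu(X)\ge V^*(P[p])+\sum_jm_jP[p](s_j)\ge V(X).$$

For a general risk $X$, let $X_k=(\lfloor kX\rfloor+1)/k$. Cutting a plan at $x=1/k$ and translating its upper part shows that $T_\nu(X+1/k)\le T_\nu(X)+T_\nu(1/k)$. Hence

$$T_\nu(X)\le T_\nu(X_k)=V(X_k)\le T_\nu(X)+V(1/k),$$

and we conclude by continuity from above. □

## 3 Aggregation conditions

Given $P_0,\dots,P_n\in\mathcal P$ and $I\subset\{1,\dots,n\}$, write $P_I:=P_0\wedge\bigwedge_{i\in I}P_i$.

**Definition 3.1.** A function $D:\mathcal P\to[0,\infty]$ is *alternating of order* $n\ge1$ if, for all $P_0,\dots,P_n$,

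$$\sum_{\#I\text{ even}}D(P_I)\le\sum_{\#I\text{ odd}}D(P_I).\tag{3.1}$$

It is *completely alternating* if this holds for every $n$.

Order one says that $D$ is nonincreasing for second order stochastic dominance. The model for (3.1) is the following identity, valid for arbitrary sets and $n\ge1$:

$$\sum_{I}(-1)^{\#I+1}\,1_{A_0\cup\bigcup_{i\in I}A_i}=1_{(A_1\cap\dots\cap A_n)\setminus A_0}.\tag{3.2}$$

**Theorem 3.2.** *For $V\in\mathcal U$, the following are equivalent:*

1. *$V$ is the pointwise limit of a sequence of finite sup-convolutions of RLUs;*
2. *the peak demand $D_V$ is completely alternating;*
3. *$V$ is represented by a measure $\nu$ on $\mathcal G$ (and then $V=T_\nu$);*
4. *$V$ is the pointwise limit of a sequence of finite sup-convolutions of strictly concave RDUs $R_{u,f}$ with $u$ and $f$ smooth.*

*Proof.* It is clear that 4 implies 1.

**1 implies 2.** Let $V_k\to V$ be such a sequence. By Proposition 2.6 and additivity, each $V_k$ is represented by a measure $\nu_k$.

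Fix $P=P_\xi$, and let $\phi_{k,P}$ be the function $\phi_P$ associated with $V_k$. Clearly $\liminf_k\phi_{k,P}(r)\ge\phi_P(r)$. For the converse, choose maximizers $X_k$ that are functions of $\xi$. Along a subsequence realizing the upper limit, they converge uniformly to some $X$. For $\varepsilon>0$ and large $k$,

$$V_k(X_k)\le V_k(X+\varepsilon)\to V(X+\varepsilon).$$

Continuity from above gives $\phi_{k,P}\to\phi_P$ pointwise.

By concavity, $\phi'_{k,P}\to\phi'_P$ a.e. These derivatives are nonincreasing, so (2.3) yields, for $0<c'<c$,

$$D_V(P^c)\le\liminf_kD_{V_k}(P^c)\le\limsup_kD_{V_k}(P^c)\le D_V(P^{c'}).$$

Thus $D_{V_k}(P^c)\to D_V(P^c)$ in $[0,\infty]$ for all but countably many $c>0$.

Now fix $P_0,\dots,P_n$ and put $A_i=\{h_{P_i}>c\}$. By Lemma 2.1 and (2.5),

$$D_{V_k}\big((P_I)^c\big)=\nu_k\Big(A_0\cup\bigcup_{i\in I}A_i\Big).$$

By (3.2), the sum of these numbers over even $\#I$ is at most their sum over odd $\#I$. Let $k\to\infty$, and then let $c\downarrow0$ outside a countable set. Right-continuity gives (3.1) for $D_V$.

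**2 implies 3.** Write $D=D_V$ and $\mathcal P_V=\{P:D(P)<\infty\}$. By order one, $\mathcal P_V$ is upward closed. By order two, applied with $P_0\ge P_1,P_2$, it is stable under $\wedge$. Since $\iota_M=(\iota_0)^M$, Lemma 2.3 gives $D(\iota_M)\to0$ as $M\to\infty$.

We first treat finitely many prices. Let $F\subset\mathcal P_V$ be finite and stable under $\wedge$, with a greatest element $\overline P$. Let $\underline P$ be its least element. Define $\mu:F\to\mathbb R$ recursively by

$$\sum_{Q\in F,\ Q\le P}\mu(Q)=D(\underline P)-D(P)\qquad(P\in F).$$

Then $\mu(\underline P)=0$. If $P_0\in F\setminus\{\underline P\}$, let $P_1,\dots,P_n$ be the elements of $F$ strictly below $P_0$. On $F$ we have $1_{\{Q=P_0\}}=\sum_I(-1)^{\#I}1_{\{Q\le P_I\}}$, whence

$$\mu(P_0)=\sum_I(-1)^{\#I+1}D(P_I)\ge0.$$

The positive measure $\nu_F:=\sum_{Q\in F}\mu(Q)\delta_Q+D(\overline P)\,\delta_{\overline P+\iota_1}$ therefore satisfies

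$$\nu_F(O_P)=D(P)\qquad(P\in F).\tag{3.3}$$

Next we pass to the limit. Every finite subset of $\mathcal P_V$ lies in some such $F$, so these sets form a directed family. Fix an ultrafilter containing its tails.

The open set $E=\bigcup_{P\in\mathcal P_V}O_P$ is locally compact. Since $O_P\cup O_Q=O_{P\wedge Q}$, each compact subset of $E$ lies in a single $O_P$ with $P\in\mathcal P_V$. By (3.3), the limit $\lim_F\int\psi\,d\nu_F$ along the ultrafilter is then finite for every $\psi\in C_c(E)$. The Riesz theorem gives a $\sigma$-finite Radon measure $\nu_0$ on $E$ such that $\nu_0(O)\le\lim_F\nu_F(O)$ for open $O\subset E$, and $\nu_0(K)\ge\lim_F\nu_F(K)$ for compact $K\subset E$.

Let $P\in\mathcal P_V$. We get $\nu_0(O_P)\le D(P)$ at once. For $c>0$ and large $M$, the compact set $\{h_P\ge c,\ g(1)\le M\}$ lies in $O_P$ and contains $O_{P^c}\setminus O_{\iota_M}$. Hence

$$\nu_0(O_P)\ge D(P^c)-D(\iota_M).$$

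Letting $c\downarrow0$ and $M\to\infty$, we obtain $\nu_0(O_P)=D(P)$ for all $P\in\mathcal P_V$.

It remains to treat the other prices. Since $\mathcal P_V$ is stable under $\wedge$, its pointwise infimum $\gamma$ belongs to $\mathcal G$. Put

$$\nu:=\nu_0+\infty\cdot\delta_\gamma.\tag{3.4}$$

If $\gamma\not\le P$, then $P\notin\mathcal P_V$ and $\nu(O_P)=\infty=D(P)$.

If $\gamma\le P$ and $c>0$, there is $Q\in\mathcal P_V$ with $Q\le P+c$ at the finitely many nodes of $P$. Then $h_P(Q)\le c$, so $Q\le P^c$ and $P^c\in\mathcal P_V$. It follows that $\nu(O_{P^c})=\nu_0(O_{P^c})=D(P^c)$. Letting $c\downarrow0$ gives (2.5).

**3 implies 4.** We know that $V=T_\nu$. Choose finite measures $\nu_k\uparrow\nu$, with $\nu_k$ carried by $K_k=\{g(1)\le k\}$.

We claim that $T_{\nu_k}(X)\uparrow T_\nu(X)$. Take $\pi\in\Pi(\nu)$, which we may assume carried by $[0,\|X\|_\infty]\times\mathcal G$. Let $b$ and $b_k$ be the densities of its second marginal and of $\nu_k$ with respect to a common finite measure. Then $\lim_kb_k\ge b$ a.e. The plans $\min(1,b_k/b)\,\pi$ belong to $\Pi(\nu_k)$ and increase to $\pi$, which proves the claim.

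By Bernstein approximation, the strictly increasing polynomials of $\mathcal G$ are dense in $\mathcal G$. By compactness, there is a Borel map $\theta_k$ from $K_k$ to a finite set $\{g_j\}$ of such polynomials with

$$|\theta_k(g)-g|\le1/k\quad\text{on }[0,1-1/k]\cup\{1\}.$$

Let $\bar\nu_k=\sum_ja_j\delta_{g_j}$ be the image of $\nu_k$ under $\theta_k$. The plans in $\Pi(\bar\nu_k)$ are exactly the images of those in $\Pi(\nu_k)$: to lift a plan, replace each $\delta_{g_j}$ with $a_j>0$ by the normalized restriction of $\nu_k$ to $\theta_k^{-1}(g_j)$.

The interval $J_k=\{x:1-1/k<S_X(x)<1\}$ has length tending to $0$. For $\pi\in\Pi(\nu_k)$, translation gives $\int_{J_k\times\mathcal G}g(1)\,d\pi\le T_\nu(|J_k|)=V(|J_k|)$. Since $|\theta_k(g)-g|\le g(1)+1/k$ everywhere,

$$|T_{\bar\nu_k}(X)-T_{\nu_k}(X)|\le\frac{\|X\|_\infty}{k}+V(|J_k|)\to0.$$

So $T_{\bar\nu_k}\to V$ pointwise.

By Propositions 2.6 and 2.7, $T_{\bar\nu_k}=\square_jR_{u_j,f_j}$, where $f_j=g_j/g_j(1)$ and $u_j(x)=g_j(1)\min(x,a_j)$. Now $R_{u,f}(X)=R_{\mathrm{id},f}(u(X))$, which has two consequences. First, $|R_{u,f}-R_{v,f}|\le\sup|u-v|$. Second, $R_{u,f}$ is strictly concave when $u$ is strictly concave and $f$ is strictly increasing, since $R_{\mathrm{id},f}$ is then concave and strictly monotone. It now suffices to replace each $u_j$ by a smooth, increasing, strictly concave function vanishing at $0$, so close to $u_j$ that the sup-convolution changes by at most $1/k$. □

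We denote by $\mathcal R$ the class described in Theorem 3.2. By statement 3, it is stable by sup-convolution. By statement 4, one obtains the same class if one starts from the smooth strictly concave agents of [5].

## 4 Identification and examples

### 4.1 Uniqueness and number of agents

Let $\mathcal R_0$ be the set of those $V\in\mathcal R$ whose marginal utility of sure wealth vanishes at infinity:

$$\lim_{r\to\infty}V(r)/r=0.\tag{4.1}$$

From now on, representing measures are restricted to $\mathcal G_*:=\mathcal G\setminus\{0\}$. Since $V^*(\iota_\varepsilon)=\sup_r(V(r)-\varepsilon r)$, condition (4.1) is equivalent, for any representing measure $\nu$, to

$$\int(g(1)-\varepsilon)_+\,d\nu(g)<\infty\quad\text{for every }\varepsilon>0.\tag{4.2}$$

In particular, $\nu$ is then finite on each set $\{g(1)>\varepsilon\}$.

For $k\ge0$, the *$k$-marginals* of $\nu$ are its images under the maps $g\mapsto(g(s_1),\dots,g(s_k),g(1))$, with $s_1,\dots,s_k\in(0,1)$.

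**Lemma 4.1.** *Let $V,W\in\mathcal R_0$ be represented by $\nu$ and $\mu$. Then $V$ and $W$ agree on all risks with at most $k+1$ values if and only if $\nu$ and $\mu$ have the same $k$-marginals.*

*Proof.* Suppose that $V$ and $W$ agree on such risks. Fix $0<s_1<\dots<s_{k+1}=1$ and $p\in(0,\infty)^{k+1}$. Then $P[p]$ is the curve of a strictly positive price with at most $k+1$ values. By (2.2), $D_V(P[p])=D_W(P[p])$, that is, $\nu(O_{P[p]})=\mu(O_{P[p]})$. These numbers are finite by (4.2).

Subtract this equality from the one in which $p_{k+1}$ is replaced by $\varepsilon\in(0,p_{k+1})$. We find that $\nu$ and $\mu$ give the same mass to

$$\{g:\ g(1)>\varepsilon,\ g(s_j)\le p_j\text{ for all }j\}.$$

So the $k$-marginals of their restrictions to $\{g(1)>\varepsilon\}$ have the same distribution functions. It remains to let $\varepsilon\downarrow0$.

Conversely, let $X$ have at most $k+1$ values. Choose $s_1<\dots<s_{k+1}=1$ containing the nonzero values of $S_X$. In (2.6), replace $P$ by $P[p]$ with $p_j=P(s_j)$. This leaves the integral unchanged and does not increase $V^*$, because $P[p]\ge P$. Thus $V(X)$ depends only on the numbers $\int h_{P[p]}\,d\nu$. By Lemma 2.1, these depend only on a $k$-marginal of $\nu$. □

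**Proposition 4.2.** *Each $V\in\mathcal R_0$ is represented by a unique measure $\nu_V$ on $\mathcal G_*$. The map $V\mapsto\nu_V$ is a bijection from $\mathcal R_0$ onto the measures on $\mathcal G_*$ satisfying (4.2), and $\nu_{V\square W}=\nu_V+\nu_W$.*

*Proof.* Uniqueness follows from Lemma 4.1, since a finite measure on $\{g(1)>\varepsilon\}$ is determined by its finite dimensional marginals. Injectivity follows from Lemma 2.4(a), and additivity has already been noted.

Let $\nu$ satisfy (4.2), and put $H(P)=\int h_P\,d\nu$. This function is nonincreasing, and $H(\iota_M)\to0$ as $M\to\infty$. The expression

$$h_{P_\xi}(g)=\sup_{A\in\mathcal F}\{g(\mathbb P(A))-\mathbb E(\xi1_A)\}$$

is convex and continuous in $\xi$. Hence $H(P_\xi)$ is convex in $\xi$, and lower semicontinuous by Fatou's lemma. Lemma 2.4(b) gives $V\in\mathcal U$ represented by $\nu$, and $V\in\mathcal R_0$ by Theorem 3.2 and (4.2). □

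**Theorem 4.3.** *Let $V\in\mathcal U$ satisfy (4.1), and let $N\ge1$. Then $V$ is the sup-convolution of $N$ RLUs, in the sense of Definition 2.5, if and only if:*

- *$D_V$ is completely alternating, and*
- *the support of $\nu_V$ in $\mathcal G_*$ contains no $N+1$ elements that are pairwise incomparable for $\sqsubseteq$.*

*Proof.* Suppose that $V$ is such a sup-convolution. Then $V\in\mathcal R_0$, and by Propositions 2.6 and 4.2, $\nu_V$ is carried by $N$ chains. The order being closed, the closure of a chain is a chain. So the support of $\nu_V$ is covered by $N$ chains, and both conditions hold.

For the converse we use Dilworth's theorem [9]: a partially ordered set, finite or not, with no $N+1$ pairwise incomparable elements is a union of $N$ chains. Taking closures and then disjoint Borel pieces, we can write $\nu_V=\nu_1+\dots+\nu_N$, where $\nu_i$ is carried by a chain $C_i$ closed in $\mathcal G_*$.

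On $C_i$, the map $e:g\mapsto g(1)$ is an order embedding. Indeed, if $g\sqsubseteq\bar g$ and $g(1)=\bar g(1)$, then $g=\bar g$. It is also continuous and proper as a map to $(0,\infty)$, hence a homeomorphism onto a closed subset of $(0,\infty)$.

Let $\lambda$ be the image of $\nu_i$ under $e$, and set

$$a(x)=\inf\{t>0:\lambda((t,\infty))\le x\},\qquad x>0.$$

This function is finite and nonincreasing, and it maps Lebesgue measure on $\{a>0\}$ to $\lambda$. Its positive values lie in the support of $\lambda$, hence in $e(C_i)$.

Let $g_x$ be the element of $C_i$ with $g_x(1)=a(x)$, or $g_x=0$ if $a(x)=0$. By (4.2), $\int_0^1a(x)\,dx<\infty$. Thus $(g_x)$ defines an RLU $V_i$, which is represented by $\nu_i$. Since $V$ and $\square_iV_i$ have the same conjugate, they coincide. □

### 4.2 Identification of rank-dependent agents

The measure of $R_{u,f}$ is carried by the *ray* $\{tf:t>0\}$. Agents with the same distortion charge the same ray, so they can only be identified as a group. Under (4.1), this is the only obstruction.

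Call a finite family $(u_i,f_i)$ of RDU agents *reduced* if the $f_i$ are pairwise distinct, $u_i\not\equiv0$ and $u_i'(\infty)=0$.

**Theorem 4.4.** *Let $V=\square_{i=1}^NR_{u_i,f_i}$ for a reduced family, and let $n=\lfloor\log_2N\rfloor+2$.*

1. *If $W\in\mathcal R$ agrees with $V$ on all risks with at most $n$ values, then $W=V$.*
2. *Any reduced family, of any size, whose sup-convolution agrees with $V$ on these risks is equal to $(u_i,f_i)_{i\le N}$ up to order.*
3. *For every $N\ge1$, there are two reduced families of $N$ smooth strictly concave agents whose sup-convolutions are different, yet agree on all risks with at most $n-1$ values.*

*Proof.* We start with the following claim. It adapts to rays the classical lower bound on the size of null designs (Frankl and Pach [10]).

*If $\alpha\ne\beta$ are finite measures on $\mathcal G_*$ with the same $k$-marginals, then $\alpha$ is not carried by fewer than $2^k$ rays.*

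Replacing $\alpha$ and $\beta$ by the positive and negative parts of $\alpha-\beta$, we may assume that they are mutually singular. They have the same mass, so both are nonzero. This settles the case $k=0$.

Let $k\ge1$, assume the claim for $k-1$, and suppose that $\alpha$ is carried by finitely many rays. Let $\Sigma$ be the set of distortions $f$ with $f(1)=1$ whose ray is charged by $\alpha$.

Suppose that $\Sigma=\{f\}$. For each rational $s$, the relation $g(s)=f(s)g(1)$ holds $\alpha$-a.e., hence $\beta$-a.e. So $\beta$ is carried by the same ray. As $g(1)$ has the same distribution under both measures, we get $\alpha=\beta$, a contradiction.

There is therefore $s\in(0,1)$ at which the elements of $\Sigma$ take at least two values. For each such value $t$, restrict $\alpha$ and $\beta$ to $\{g(s)=t\,g(1)\}$. The restrictions have the same $(k-1)$-marginals. They are different, since they are mutually singular and the first is nonzero. By induction, at least $2^{k-1}$ elements of $\Sigma$ satisfy $f(s)=t$. Hence $\#\Sigma\ge2^k$, which proves the claim.

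To prove statement 1, note that $V\in\mathcal R_0$. Also $W\in\mathcal R_0$, because it agrees with $V$ on constants. By Lemma 4.1, $\nu_V$ and $\nu_W$ have the same $(n-1)$-marginals, and so do their restrictions to $\{g(1)>\varepsilon\}$. The measure $\nu_V$ is carried by $N<2^{n-1}$ rays, so the claim forces these restrictions to be equal. Thus $\nu_V=\nu_W$ and $V=W$.

The rays charged by $\nu_V$ are exactly those of $f_1,\dots,f_N$, and

$$\nu_V(\{tf_i:t>c\})=|\{x:u_i'(x)>c\}|\qquad(c>0).$$

This determines the nonincreasing function $u_i'$ a.e., hence $u_i$. Together with statement 1, it gives statement 2.

For statement 3, let $k=\lfloor\log_2N\rfloor$. Choose nonzero smooth functions $\psi_0,\dots,\psi_k$ with disjoint compact supports in $(0,1)$ and $|\psi_j''|\le1$. For $I\subset\{0,\dots,k\}$, the function

$$f_I(s)=s^2+\sum_{j\in I}\psi_j(s)$$

is a strictly increasing distortion with $f_I(1)=1$. Give every agent the utility $u(x)=1-e^{-x}$. Let the first family use the $2^k$ distortions with $\#I$ even, and the second those with $\#I$ odd. Add to both the same $N-2^k$ agents, with further distinct, smooth, strictly increasing distortions.

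Any $k$ points of $(0,1)$ miss the support of some $\psi_j$. Adding or removing this index $j$ exchanges the parities and does not change the values of $f_I$ at these points. The two measures are thus different but have the same $k$-marginals. Since $k+1=n-1$, Lemma 4.1 and Proposition 4.2 complete the proof. □

### 4.3 Examples

**First case: product utilities.** The first numerical experiment of [5] has five agents with $L_i(t,x)=(1-t)^{\alpha_i}(1+x)^{\beta_i}$, where the $\alpha_i\ge0$ are distinct and $0<\beta_i<1$. They form a reduced family, with

$$f_i(s)=s^{\alpha_i+1},\qquad u_i(x)=\frac{(1+x)^{\beta_i}-1}{\alpha_i+1}.$$

For small $t>0$, the five functions $tf_i$ lie in the support of $\nu_V$. They are distinct and have the same value at $1$, so they are pairwise incomparable. By Theorem 4.3, no four rank-linear agents have the same representative agent. By Theorem 4.4, risks with at most four outcomes identify the five agents among all reduced families.

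**Second case: homogeneous utilities.** Let $V\in\mathcal R$ be positively homogeneous. Then $V^*$ takes only the values $0$ and $\infty$, and $D_V=V^*$. In (3.4) we therefore have $\nu_0=0$, and Proposition 2.6 and Lemma 2.4(a) give

$$V(X)=\int_0^\infty\gamma(S_X(x))\,dx.$$

So the only positively homogeneous members of $\mathcal R$ are the Choquet integrals with respect to convex distortions.

These utilities also show that (4.1) cannot be dropped from Proposition 4.2. The measures $\infty\cdot(\delta_f+\delta_g)$ and $\infty\cdot\delta_{\max(f,g)}$ represent the same utility, in agreement with [13].

**Third case: a strictly concave utility outside $\mathcal R$.** The utility $V(X)=(\mathbb E\sqrt X)^{1/2}$ belongs to $\mathcal C$. At a strictly positive price, the first order condition gives the demand

$$X=\frac1{16\,\xi^2}\Big(\frac{\mathbb E(1/\xi)}4\Big)^{-2/3}.$$

Start from $\xi=1$ and raise the price to $2$ on an event of probability $1/2$. The peak demand is multiplied by $(4/3)^{2/3}>1$, so (3.1) fails at order one and $V\notin\mathcal R$. Since $V^2$ is an expected utility, membership of $\mathcal R$ is a cardinal property, as is sup-convolution itself.

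**Fourth case: no finite order is sufficient.** For every $n\ge3$, we construct $V\in\mathcal U$ whose peak demand is alternating of all orders less than $n$, but not of order $n$.

For $P=P_\xi$, define $y(P)\in\mathbb R_+^n$ by $y_j(P)=h_P(\iota_j)=\mathbb E(j-\xi)_+$. Each coordinate is nonincreasing in $P$, and convex and continuous in $\xi$. By Lemma 2.1,

$$y(P\wedge Q)=\max(y(P),y(Q)),\qquad y(P^c)=(y(P)-c\mathbf 1)_+,$$

where $\mathbf 1=(1,\dots,1)$ and the operations are coordinatewise.

If $\xi$ takes the values $0,\dots,n$ with probabilities $w_0,\dots,w_n>0$, then $y_j=\sum_{i<j}(j-i)w_i$. This is an invertible linear function of $(w_0,\dots,w_{n-1})$. The range of $y$ therefore contains a cube $Z=a+[0,2\delta]^n\subset(0,\infty)^n$. Put

$$B=a+[0,\delta)^n,\qquad\rho=1_Z-2\cdot1_B,\qquad\Delta(y)=\int_{\{z\not\ge y\}}\rho(z)\,dz\quad(y\in\mathbb R^n).$$

By (3.2), for $m\ge1$ and $y^0,\dots,y^m\in\mathbb R^n$,

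$$\sum_{I\subset\{1,\dots,m\}}(-1)^{\#I+1}\Delta\Big(\max_{i\in I\cup\{0\}}y^i\Big)=\int_{\{z\ge y^0,\ z\not\ge y^i\text{ for }i=1,\dots,m\}}\rho(z)\,dz.\tag{4.3}$$

Split the domain on the right according to the first coordinate at which each inequality $z\ge y^i$ fails. Every piece is a product of intervals, at most $m$ of which are bounded above. The integral of $\rho$ along any half-line pointing in a positive coordinate direction is nonnegative. Hence (4.3) is nonnegative when $m<n$. For $m=n$, take $y^0=a$ and $y^i=a+\delta e_i$, where $(e_i)$ is the canonical basis. The domain is then $B$, and (4.3) equals $-\delta^n$. All these points lie in the range of $y$.

It remains to show that $\Delta\circ y$ is a peak demand. By the cases $m=1$ and $m=2$, the continuous function $\Delta$ is nondecreasing and submodular. It vanishes on $\{y\le a\}$, so it is nonnegative. Therefore

$$\Psi(y)=\int_0^\infty\Delta(y-t\mathbf 1)\,dt$$

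is finite, continuous, nonnegative, nondecreasing and submodular, with $\Psi(0)=0$. Its derivative in the direction $\mathbf 1$ is $\Delta$.

The Hessian of any mollification of $\Psi$ thus has nonpositive off-diagonal entries and nonnegative row sums. It is positive semidefinite by diagonal dominance, so $\Psi$ is convex. Lemma 2.4(b) now gives $V\in\mathcal U$ with $V^*=\Psi\circ y$.

Since $Z\subset(0,\infty)^n$, we have $\Delta(y_+)=\Delta(y)$, and so

$$V^*(P^c)=\int_c^\infty\Delta(y(P)-t\mathbf 1)\,dt\qquad(c\ge0).$$

Comparing with (2.3), we obtain $D_V=\Delta\circ y$, as required.
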